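\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tx}{\tilde x}
\newcommand{\tu}{\tilde u}

\begin{document}

\title{Disturbance Attenuation Regulator: The Stage Bound Steady-State Problem Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that no algorithm solves the steady-state stage bound disturbance attenuation regulator (StDAR) exactly. The problem is to minimize the worst-case average quadratic cost of a known linear time invariant system, with measured state and unconstrained control, when the disturbance lies in a Euclidean ball at each time step. We construct a family of fully actuated plants, of fixed but large dimensions, in which only the state weight varies, through one rational parameter. For this family it is undecidable whether the optimal cost is below a fixed level. Although the cost can be approximated, no algorithm approximates, for every parameter and to within a certain fixed error, a stationary feedback law generated by the Bellman equation. The cost is not semialgebraic in the parameter, so no finite system of Riccati equations or linear matrix inequalities (LMIs) with semialgebraic coefficients represents it.

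The same construction shows that comparing the peak-to-RMS gain of a multivariable finite impulse response filter with a given level is undecidable. A three-state example shows that the multiplier formula and the LMI recently proposed for the StDAR can overestimate the optimal cost.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A disturbance attenuation regulator chooses the control of a linear system so that a quadratic cost stays small against the worst admissible disturbance. How hard this is depends on how the disturbance is bounded. A bound on its total energy leads to $H_\infty$ control, where Riccati equations and LMIs give the optimal cost and feedback \citep{basar,mr1a,mr1b}. A bound on its size at each time step leads to the stage bound disturbance attenuation regulator (StDAR). The stage bound is the natural model of a disturbance that never dies out, and one would like an equally complete solution for it.

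Bulgakov \citep{bulgakov} studied the accumulation of bounded disturbances in the 1940s. Witsenhausen \citep{witsenhausen} treated the feedback problem by dynamic programming in the 1960s. Vidyasagar \citep{vidyasagar} posed the peak-to-peak version in the 1980s. For a quadratic cost even the analysis problem has lacked a formula. In the table of system gains of Doyle, Francis, and Tannenbaum \citep[Table~2.2]{dft}, the gain from peak input to RMS output is the one entry given only as an inequality.

Mannini and Rawlings \citep{mr2} recently proposed a solution of the StDAR for all initial states. It combines a Riccati recursion with one multiplier per stage, and its steady-state form is an LMI. They left the passage from the finite horizon to the steady state open \citep[Remark~12]{mr2}. Their paper raises the question answered here: does the steady-state StDAR have an exact solution, by this LMI or by any other means?

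Undecidability is known for several neighboring problems. Moore \citep{moore} and Koiran, Cosnard, and Garzon \citep{kcg} simulated Turing machines by piecewise affine maps. Blondel and coauthors proved undecidability of stability or boundedness for piecewise affine, saturated, and switched systems \citep{bbkpt,bbkt,bt}. L\"ofberg \citep{lofberg} did the same for global stability of linear model predictive control. In these results the dynamics being analyzed switch between modes. Fijalkow et al.\ \citep{fijalkow} proved that reachability for linear time invariant systems is undecidable when the input set is a finite union of affine subspaces. For convex polytopes they obtained hardness relative to the Positivity Problem. For average costs, Wang and Navascu\'es \citep{wang} proved undecidability and failure of semialgebraicity on a two-dimensional lattice. In one dimension, with a finite alphabet and finite range, the optimal average is computable exactly \citep{wang,gayral}. Algebraic and topological obstructions to LMI formulations are studied in \citep{lmi}.

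These results do not cover the StDAR. Its dynamics are linear, its cost is positive definite, and its only constraint is one ball. For a one-parameter family of plants of fixed dimensions that satisfies every assumption of \citep{mr2}, we prove that:
\begin{itemize}
\item it is undecidable whether some controller keeps the worst-case average cost below a fixed level
\item no algorithm approximates, for all rational parameters and to within a certain fixed error, a feedback law generated by the steady-state Bellman equation
\item the optimal cost is not a semialgebraic function of the parameter
\end{itemize}
The plant does not switch. All discrete behavior is created by the worst-case disturbance, which must generate a clock and run a computation in order to reach the level.

Section~\ref{sec:setup} formulates the StDAR. Section~\ref{sec:ss} shows that the steady state exists and states the main theorem. Section~\ref{sec:con} constructs the plants. Section~\ref{sec:ex} compares the optimal cost with the formulas of \citep{mr2}, and Section~\ref{sec:end} summarizes. The appendix lists the classical results that we use and contains the full proofs.

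\textit{Notation:} We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $M'$ for the transpose, $M^\dagger$ for the pseudoinverse, and $\mathcal R(M)$ for the range. A set is semialgebraic if it is a finite Boolean combination of solution sets of polynomial inequalities, and a function is semialgebraic if its graph is. The letter $C$ denotes a positive constant that may change between occurrences.

\section{StDAR Set Up}
\label{sec:setup}

The system and the stage bound are
\begin{equation}
x^+=Ax+Bu+Gw \qquad |w|\le 1 \label{system}
\end{equation}
with $x\in\bbR^n$, $u\in\bbR^m$, and $w\in\bbR^q$. Any constant stage bound reduces to this one by scaling. The cost over $N$ stages is
\[
V=\sum_{k=0}^{N-1}\ell(x_k,u_k)+\ell_f(x_N)
\]
\[
\ell(x,u)=\tfrac12x'Qx+\tfrac12u'Ru \qquad \ell_f(x)=\tfrac12x'P_fx
\]
with $R\succ0$. We abbreviate $\ell(x_k,u_k)$ to $\ell_k$. The assumptions of \citep{mr2} are as follows.

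\begin{assumption}\label{a1} The pair $(A,B)$ is stabilizable and $(A,Q)$ is detectable.\end{assumption}
\begin{assumption}\label{a2} The disturbance is matched: $\mathcal R(G)\subseteq\mathcal R(B)$.\end{assumption}
\begin{assumption}\label{a3} The matrix $G'P_fG$ is nonzero.\end{assumption}
\begin{assumption}\label{a4} The weights $Q$ and $P_f$ are positive definite.\end{assumption}

A \emph{controller} chooses $u_k$ as an arbitrary function of $x_0,w_0,\dots,w_{k-1}$. Its \emph{worst-case average cost} is the supremum of $\limsup_N N^{-1}\sum_{k<N}\ell_k$ over all sequences with $|w_k|\le1$.

\subsection{Dynamic Programming}

Define the Bellman operator
\begin{equation}
(\cT h)(x):=\min_u\max_{|w|\le1}\big[\ell(x,u)+h(Ax+Bu+Gw)\big] \label{bellman}
\end{equation}
The nested minmax of $V$ over $N$ stages equals $(\cT^N\ell_f)(x_0)$. The finite horizon StDAR cost is therefore $V_N^*:=N^{-1}\cT^N\ell_f$.

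\section{Steady-state StDAR}
\label{sec:ss}

\subsection{Steady-state Problem}

A \emph{steady-state solution} consists of a number $\rho$ and a convex function $h:\bbR^n\to\bbR$ such that
\begin{equation}
\rho+h=\cT h \qquad 0\le h(x)\le C(1+|x|^2) \label{ergodic}
\end{equation}
Because $R\succ0$, the minimizer $\kappa(x)$ in \eqref{bellman} is then unique. We call $\kappa$ a \emph{steady-state feedback law}. Proposition~\ref{prop:exist} shows that \eqref{ergodic} gives the limit of the finite horizon cost.

\begin{proposition}[Existence of the steady state]
\label{prop:exist}
Let Assumptions~\ref{a1} and~\ref{a4} hold. A steady-state solution exists, and every such solution has the following properties.
\begin{enumerate}
\item $|V_N^*(x_0)-\rho|\le C(1+|x_0|^2)/N$ for all $x_0$ and $N$. In particular $\rho$ is unique.
\item Under $u=\kappa(x)$ the state is bounded and $\sum_{k<N}\ell_k\le N\rho+h(x_0)$.
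\item From any initial state, the least worst-case average cost over all controllers is $\rho$.
\end{enumerate}
For rational data, $\rho$ can be computed to any prescribed accuracy.
\end{proposition}

\noindent\textbf{Proof sketch.} We use the classical vanishing discount method, with superposition supplying the uniform bound that it needs. The appendix gives the details.

\subsection{Undecidability}

\begin{theorem}[Undecidability of the steady-state StDAR]
\label{th:main}
There exist dimensions $n=m$ and $q$, rational matrices $A$, $G$, and $R\succ0$ with $A$ nilpotent, a quadratic matrix polynomial $Q_\theta$ with rational coefficients, and rational numbers $\gamma,\tau>0$ with the following properties. For every $\theta\in[0,1]$, the plant with $Q=Q_\theta$ and $B=P_f=I$ satisfies Assumptions~\ref{a1}--\ref{a4} and has optimal cost $\rho(\theta)\le\gamma$. Moreover:
\begin{enumerate}
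\item No algorithm decides, given a rational $\theta\in[0,1]$, whether $\rho(\theta)<\gamma$.
\item No algorithm returns a rational vector $\hat u(\theta,x)$ for all rational $\theta\in[0,1]$ and all rational $x$ with $|x|\le n$ in such a way that, for each $\theta$, some steady-state feedback law $\kappa_\theta$ satisfies
\[
|\hat u(\theta,x)-\kappa_\theta(x)|\le\tau \quad\text{at all these } x
\]
\item The set $\{\theta:\rho(\theta)=\gamma\}$ is not a finite union of points and intervals. Hence $\rho(\theta)$ is not semialgebraic.
\end{enumerate}
\end{theorem}

The optimal value of a finite system of LMIs or Riccati equations is semialgebraic whenever its coefficients and objective are. Item~3 therefore excludes every such formula, whatever its size.

\begin{corollary}[Peak-to-RMS gain]
\label{cor:fir}
There exist integers $K$ and $q$ and a rational $\gamma$ for which the following problem is undecidable. Given rational matrices $\Phi_1,\dots,\Phi_K$ of size $4Kq\times q$, decide whether
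\[
\sup_{|w_k|\le1}\ \limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\Big|\sum_{j=1}^{K}\Phi_jw_{k-j}\Big|^2<2\gamma
\]
\end{corollary}

\begin{remark}[Scope]
The dimensions in Theorem~\ref{th:main} come from a universal machine. They are large, and we have not optimized them. Item~1 concerns an exact comparison and is consistent with the approximation of $\rho$ in Proposition~\ref{prop:exist}. Item~2 allows a fixed error, and it lets the algorithm choose among the solutions of \eqref{ergodic}. It does not exclude computing other controllers whose average cost is close to $\rho$.
\end{remark}

\section{Construction of the Plants}
\label{sec:con}

There are two obstacles to making the disturbance compute. The first is time invariance. A quadratic cost can penalize violations of linear recurrences, but a set of recurrences that leaves one signal free also has a nonzero constant solution, which can be scaled to the unit sphere. We reward one component of $w$ in a way that forces a periodic pattern instead. The second obstacle is the controller. It pays extra whenever it fails to anticipate $w$, so a disturbance could gain by departing from the computation. We make the computation so predictable that every departure loses more than it gains.

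\subsection{Machines as Affine Maps}

A Turing machine is \emph{immortal} if it runs forever from some state and some content of its two-sided infinite tape. Otherwise it is \emph{mortal}. Given points $o_1,\dots,o_p\in\bbR^d$ and affine maps $f_i(\xi)=F_i\xi+\varphi_i$, an \emph{orbit of radius} $r$ is an infinite sequence $(i_t,\xi_t)_{t\ge0}$ with
\[
|\xi_t-o_{i_t}|\le r\qquad \xi_{t+1}=f_{i_t}(\xi_t)
\]
Our maps leave the first two coordinates $\xi^{(1)}$ and $\xi^{(2)}$ unchanged. We call $\xi^{(1)}$ the \emph{parameter} of the orbit and the sign of $\xi^{(2)}$ its \emph{label}.

\begin{proposition}[Affine interpreter]
\label{prop:machine}
There exist distinct points $o_1,\dots,o_p\in\mathbb Z^d$ with second coordinate $\pm1$, and rational affine maps $f_1,\dots,f_p$ that preserve the first two coordinates, with the following property. From any two Turing machines $\cM_+$ and $\cM_-$ one can compute an arbitrarily small rational $\theta\in(0,1)$ such that, for each sign $\varsigma$:
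\begin{enumerate}
\item If $\cM_\varsigma$ is immortal, there is an orbit of radius $1/12$ with parameter $\theta$ and label $\varsigma$.
\item If there is an orbit of radius $1/3$ with parameter $\theta$ and label $\varsigma$, then $\cM_\varsigma$ is immortal.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof sketch.} Stacks are stored in digits as in \citep{moore,kcg}, and immortality is used as in \citep{bbkpt}. The program is stored in the digits of one parameter, a device also used in \citep{cubitt}. A timer forces every orbit to load this program, wherever the orbit starts. The appendix gives the details.

\subsection{Encoding in the Disturbance}

Fix the points and maps of Proposition~\ref{prop:machine}. We represent one orbit point by
\[
z=(a,b,\xi,r,s)\in\bbR\times\bbR^p\times\bbR^d\times\bbR\times\bbR
\]
Here $a$ homogenizes the equations, $b$ selects the map, $s$ is a slack variable, and $r$ is the previous slack. One orbit step is a pair $y=(z,z^+)$. Define
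\[
\omega(z):=s^2+4(r-a)^2+9\Big|\xi-\sum_ib_io_i\Big|^2
\]
Let $g_1,\dots,g_{L-1}$ list the following quadratic forms in $y$, which defines $L$. The list contains
\begin{equation}
b_i^2-ab_i\quad(1\le i\le p)\qquad |b|^2-a^2\qquad \omega(z)-a^2 \label{forms1}
\end{equation}
the same forms in $z^+$, and the components of
\begin{equation}
a\xi^+-\sum_ib_i(F_i\xi+a\varphi_i) \label{forms2}
\end{equation}
If $a=1$ and all these forms vanish, then $b$ is the $i$th unit vector for some $i$, $|\xi-o_i|\le1/3$, and $\xi^+=f_i(\xi)$. In addition $r\ge1/2$, so each step fixes the sign of the preceding slack.

The form
\[
\pi_0(y):=\tfrac16\big(a^2+|b|^2+\omega(z)+(a^+)^2+|b^+|^2+\omega(z^+)\big)
\]
is positive definite. Choose a rational $\nu>0$ so small that every $\pi_j:=\pi_0+\nu g_j$ is positive definite. By Lemma~\ref{lem:factor}, there are rational matrices $\Gamma_j$ of full column rank with
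\[
\pi_j(y)=|\Gamma_jy|^2\qquad j=0,\dots,L-1
\]

Partition the disturbance as $w=(c,v)$, where the scalar $c$ is the \emph{clock}, $v=(v^0,\dots,v^{L-1})$, and $v^j$ has as many entries as $\Gamma_j$ has rows. This defines $q$. Put $K:=12L$ and $n:=Kq$. A \emph{window} is a vector
\[
X=(w_{-6L},\dots,w_{6L-1})\in\bbR^n\qquad |w_k|\le1
\]
and we call its indices \emph{sites}. Set $y_k:=\Gamma_0^\dagger v^0_k$, and write $a(y_k)$, $z^+(y_k)$, and so on for the parts of $y_k$. Let $\Psi_\theta X$ list all of the following residuals whose indices lie in the window:
\begin{align}
&c_k+c_{k+L}+c_{k+2L} \label{r1}\\
&v^j_{k+j}-\Gamma_jy_k\qquad j=0,\dots,L-1 \label{r2}\\
&z(y_{k+3L})-z^+(y_k) \label{r3}\\
&a^+(y_k)-a(y_k)\qquad r^+(y_k)-s(y_k)\qquad \xi^{(1)}(y_k)-\theta a(y_k) \label{r4}
\end{align}
The matrix $\Psi_\theta$ is affine in $\theta$ with rational coefficients. Fix an integer $\mu\ge1$ with $16\Psi_\theta'\Psi_\theta\preceq\mu I$ for all $\theta\in[0,1]$. Define a diagonal matrix $D$, the level $\gamma$, and the \emph{defect} $\delta_\theta$ by
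\[
X'DX=\mu|X|^2+\sum_kc_k^2\qquad 2\gamma:=(\mu+2/3)K
\]
\begin{equation}
\delta_\theta(X):=2\gamma-X'DX+2|\Psi_\theta X|^2 \label{defect}
\end{equation}

A sequence $(w_k)_{k\ge-K}$ in the unit ball has windows $X_k:=(w_{k-K},\dots,w_{k-1})$. They satisfy $X_{k+1}=SX_k+Ew_k$, where $S$ is the block shift and $E$ inserts a vector into the last block. The disturbance $w_k$ occupies site $0$ of $X_{k+6L}$. We call the sequence \emph{perfect} if $\delta_\theta(X_k)=0$ for all $k\ge0$. Its label will be read from the quadratic form
\[
\chi(X):=\sum_{k=0}^{3L-1}a(y_k)\,\xi^{(2)}(y_k)
\]

\begin{proposition}[Properties of the defect]
\label{prop:defect}
There exist $C_0,\delta_*>0$ such that the following hold for all $\theta\in[0,1]$.
\begin{enumerate}
\item Every window has $\delta_\theta(X)\ge|\Psi_\theta X|^2\ge0$.
\item If two windows $X$ and $\bar X$ agree at all negative sites, then
\[
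|w_0-\bar w_0|^2\le C_0\max\{\delta_\theta(X),\delta_\theta(\bar X)\}
\]
\item If $\delta_\theta(X)<\delta_*$, then $\chi(X)\chi(SX+Ew)>0$ for all $|w|\le1$. Hence $\chi$ has a constant sign along a perfect sequence, called its label.
\item A perfect sequence with label $\varsigma$ exists if there is an orbit of radius $1/12$ with parameter $\theta$ and label $\varsigma$. It exists only if there is such an orbit of radius $1/3$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof sketch.} A small defect forces the clock to saturate the stage bound at two sites out of three. The component $v$ must fill the remaining sites. By \eqref{r2} it can do so only if they form blocks of length $L$. The $L$ sites of a block test the $L$ equations $\pi_j(y)=1$, and \eqref{r3} links consecutive blocks. The appendix gives the details.

\subsection{The Plant and Its Optimal Cost}

Choose a rational $\varepsilon>0$ with
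\begin{equation}
4K\varepsilon\le1\qquad 2C_0(K+2)(\mu+1)\varepsilon\le1 \label{eps}
\end{equation}
Let $P:=(1+\varepsilon)^{-1}\operatorname{diag}(I_q,2I_q,\dots,KI_q)\,D$. The plants of Theorem~\ref{th:main} are
\begin{equation}
\begin{gathered}
A=(1+\varepsilon)S\qquad B=I\qquad G=(1+\varepsilon)E\\
Q_\theta=D-\varepsilon P-4\Psi_\theta'\Psi_\theta\qquad R=P/\varepsilon\qquad P_f=I
\end{gathered}
\label{plant}
\end{equation}
Both $\varepsilon P$ and $4\Psi_\theta'\Psi_\theta$ are at most $D/4$. Hence $Q_\theta\succeq D/2$, and Assumptions~\ref{a1}--\ref{a4} hold.

For a steady-state solution $(\rho,h)$ define $\hat h(X):=2h(X)+\varepsilon X'PX$. Let $Z_\pm$ be the compact set of windows with $\delta_\theta(X)=0$ and $\pm\chi(X)\ge0$. Let $\hat h_\pm$ be the maximum of $\hat h$ on $Z_\pm$, or $-\infty$ if that set is empty.

\begin{proposition}[Optimal cost of the plant]
\label{prop:game}
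For every $\theta\in[0,1]$, the plant \eqref{plant} has the following properties.
\begin{enumerate}
\item $\rho(\theta)\le\gamma$, with equality if and only if a perfect sequence exists.
\item If perfect sequences exist and all have label $\varsigma$, then every steady-state solution satisfies $\hat h_\varsigma\ge\hat h_{-\varsigma}+\delta_*/2$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof sketch.} Completing a square shows that a perfect sequence costs at least $\gamma$ per stage. In the other direction, the controller predicts $w_k$ from the continuation of least defect. By \eqref{eps}, its prediction errors return to the disturbance at most half of what the defects take away. The appendix gives the details and deduces Theorem~\ref{th:main}.

\section{Numerical Example}
\label{sec:ex}

By Theorem~\ref{th:main}, the LMI of \citep[Proposition~13]{mr2} cannot always return $\rho$. A gap already appears with three states. Consider
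\[
A=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix}\quad
B=G=\begin{bmatrix}1\\0\\0\end{bmatrix}\quad
Q=P_f=4I-\mathbf 1\mathbf 1'\quad R=200
\]
with $x_0=0$, where $\mathbf 1=(1,1,1)'$. Assumptions~\ref{a1}--\ref{a4} hold. Under $u=0$ the state stays in $[-1,1]^3$, where the maximum of $x'Qx$ is $11$. Thus $V_N^*(0)\le5.5$ for all $N$, and $\rho\le5.5$.

The cost stated in \citep[Proposition~7]{mr2} is $(2N)^{-1}\sum_k\lambda_k$. Summing the Riccati recursion there shows that its multipliers $\lambda_k$ come with a linear policy satisfying
\begin{equation}
2V\le\sum_{k<N}\lambda_kw_k^2\quad\text{for all real sequences } w \label{diss}
\end{equation}
Let $w_k$ be $\cos(2\pi k/3)$ or $\sin(2\pi k/3)$, so that any three consecutive values sum to zero. At $u_k=-3w_k/53$ the gradient of $V$ in the controls is bounded and vanishes except at a bounded number of initial and final stages. Since $V$ is strongly convex in the controls, uniformly in $N$, its minimum is within $O(1)$ of its value at this point. Therefore
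\[
\min_{u_0,\dots,u_{N-1}}2V=\frac{600}{53}\sum_{k<N}w_k^2+O(1)
\]
Adding \eqref{diss} for the two sequences gives
\[
\frac1{2N}\sum_{k<N}\lambda_k\ge\frac{300}{53}-O(1/N)\qquad \frac{300}{53}>5.66
\]
The steady-state LMI implies \eqref{diss} with a constant $\lambda$ and no terminal cost. The same argument shows that its value $\lambda/2$ is at least $300/53$.

\begin{remark}[Source of the gap]
Step~2a in the proof of \citep[Proposition~6]{mr2} applies the minimax theorem on the ball to a function $\psi$. This function equals the cost on the sphere but can exceed it inside. The maximum over $w_0$ of $\min_{\lambda_1}\psi$ need not lie on the sphere, so the argument yields only an upper bound on the optimal cost.
\end{remark}

\section{Summary}
\label{sec:end}

For stabilizable systems with positive definite weights, the StDAR has a steady state. The finite horizon cost converges at rate $O(1/N)$, and a stationary state feedback attains the limit.

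This steady state has no general exact solution. In a one-parameter family of fixed dimensions, comparing the optimal cost with a level is undecidable, and the cost is not semialgebraic. No algorithm approximates the steady-state feedback laws of the whole family to within a certain fixed error. A general design method for stage bounds must therefore settle for bounds on the cost or for nearly optimal controllers. The smallest dimensions at which undecidability occurs, and in particular the case of a scalar disturbance, are not determined here.

\section{Appendix}
\label{sec:app}

We use three classical results without proof.

\begin{theorem}[Hooper \citep{hooper}]
\label{th:hooper}
From any Turing machine one can compute a second machine that is mortal if and only if the first halts on empty input.
\end{theorem}

\begin{theorem}[Inseparable sets \citep{rogers}]
\label{th:insep}
There exist disjoint recursively enumerable sets of integers $I_+$ and $I_-$ such that no decidable set contains $I_+$ and is disjoint from $I_-$.
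\end{theorem}

\begin{theorem}[Tarski \citep{tarski}]
\label{th:tarski}
A set defined from polynomial inequalities by Boolean operations and quantifiers over real variables is semialgebraic. If the coefficients are rational, its emptiness is decidable.
\end{theorem}

\begin{lemma}[Rational factorization]
\label{lem:factor}
From a rational positive definite $l\times l$ matrix $M$ one can compute a rational $4l\times l$ matrix $\Gamma$ with $M=\Gamma'\Gamma$.
\end{lemma}

\begin{proof}
Symmetric elimination writes $y'My$ as a sum of $l$ squares of rational linear forms with positive rational weights. By Lagrange's theorem each weight is a sum of four rational squares, which can be found by search.
\end{proof}

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
\textbf{First step: the discounted problem.}
Choose $K_s$ so that $A_s:=A+BK_s$ satisfies $|A_s^k|\le C\alpha^k$ for some $\alpha<1$. For $\beta\in(0,1)$ let $U_0=0$ and $U_{j+1}=\cT(\beta U_j)$. These functions are convex, even, and nondecreasing in $j$. The feedback $u=K_sx$ bounds them by $C(|x|^2+(1-\beta)^{-1})$. They therefore converge locally uniformly to an even convex function $U_\beta$ \citep[Theorem~10.8]{rockafellar}. The operator $\cT$ commutes with locally uniform limits of nonnegative convex functions, because $R\succ0$ keeps the minimizers bounded. Hence $U_\beta=\cT(\beta U_\beta)$. Evenness and convexity give $U_\beta\ge U_\beta(0)$.

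Start at the origin and use the minimizing controls $u_k$ of this equation. For every disturbance sequence,
\[
\sum_{j\le k}\beta^j\ell_j+\beta^{k+1}U_\beta(0)\le U_\beta(0)
\]
so $\beta^k\ell_k\le(1-\beta^{k+1})U_\beta(0)\le C(k+1)$. From another initial state $x$, apply $u_k+K_sA_s^kx$. The state changes by $A_s^kx$, and $\sqrt\ell$ is a norm. The discounted cost is therefore at most
\[
\sum_k\beta^k\big(\sqrt{\ell_k}+C\alpha^k|x|\big)^2\le U_\beta(0)+C(1+|x|^2)
\]
with $C$ independent of $\beta$. This bounds every $U_j(x)$, and hence $U_\beta(x)$.

\textbf{Second step: the limit.}
The convex functions $h_\beta:=U_\beta-U_\beta(0)$ satisfy $0\le h_\beta\le C(1+|x|^2)$. The numbers $\rho_\beta:=(1-\beta)U_\beta(0)$ are bounded, and $\rho_\beta+h_\beta=\cT(\beta h_\beta)$. Along some sequence $\beta\to1$, the numbers converge and the functions converge locally uniformly \citep[Theorem~10.9]{rockafellar}. The limit solves \eqref{ergodic}.

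\textbf{Third step: properties of any solution.}
Since $Q\succ0$, there is $C_1\ge1$ with $h(x)\le C_1(1+\ell(x,u))$ for all $x$ and $u$. Under $\kappa$ we have $\ell_k+h(x_{k+1})\le\rho+h(x_k)$. Summing gives the inequality in item~2 and shows $\rho\ge0$. We also get
\[
h(x_{k+1})\le(1-1/C_1)h(x_k)+\rho+1
\]
Thus $h(x_k)$, $\ell_k$, and $|x_k|^2$ are at most $C(1+|x_0|^2)$. This proves item~2 and the upper bounds in items~1 and~3.

Against any controller, let $w_k$ maximize $h(x_{k+1})$. Then
\begin{equation}
\rho+h(x_k)\le\ell_k+h(x_{k+1}) \label{greedy}
\end{equation}
Hence $t_k:=k\rho-\sum_{j<k}\ell_j$ satisfies $t_k\le h(x_k)\le C_1(1+\ell_k)$. It follows that $t_{k+1}\le(1-1/C_1)t_k+\rho+1$, so $t_k\le C_1(\rho+1)$. This proves the lower bounds.

For the solution constructed above, all constants can be bounded effectively from rational data. The number $V_N^*(0)$ can be approximated by Theorem~\ref{th:tarski} and bisection. Item~1 then gives $\rho$ to any accuracy.
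\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:machine}]
\textbf{First step: a universal stack machine.}
A stack machine has finitely many control states and finitely many stacks, each holding an infinite sequence of bits. In one step it reads its control state and the top bits. It then either stops, or selects a new control state and leaves, pops, or pushes a bit onto each stack. Two stacks act as a tape, so such a machine can carry out any algorithm.

Fix a stack machine $\cU$ of the following kind. It has a sign $\varsigma$ that it can read but not change, a program stack, work stacks, and three data stacks. The data stacks hold the state and the two half tapes of a simulated machine. Write the states and symbols of $\cM_\pm$ as binary words of a common length $l$. Let $\langle\cM\rangle$ be a self-delimiting description of $l$ and both transition tables.

A \emph{round} begins in a start state, with zeros on the work stacks and
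\begin{equation}
0^T\,1\,\langle\cM\rangle\,000\cdots \label{program}
\end{equation}
on the program stack. The machine $\cU$ discards the leading zeros and reads the description. It pops the simulated state and scanned symbol and looks them up in the table of $\cM_\varsigma$. If there is no entry, it stops. Otherwise it updates the data stacks and executes \emph{restart}, a special step that restores the start state, the work stacks, and the program stack.

A round depends on at most $3l$ data bits. It therefore lasts at most $T+T_0$ steps, where $T_0$ is computable from $\cM_\pm$ and independent of $T$ and the data. Starting at the beginning of a round, $\cU$ runs forever on some data if and only if $\cM_\varsigma$ is immortal. Tape words that code no symbol do not affect this, since an infinite run never scans them.

\textbf{Second step: affine coding.}
The coordinates of $\xi$ are the parameter, the sign, the number of the control state, a timer, and one coordinate per stack. This defines $d$. Put $\Omega:=12d+1$, and code a stack with bits $\zeta_0,\zeta_1,\dots$ by $\zeta=\sum_j\zeta_j\Omega^{-j}$. Let $i$ range over the combinations of sign, control state, and top bits at which $\cU$ does not stop, and set
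\[
o_i:=(0,\ \pm1,\ \text{control state},\ 0,\ \text{top bits})
\]
The map $f_i$ preserves the first two coordinates and sets the third to the new control state. It pops by $\zeta\mapsto\Omega(\zeta-\zeta_0)$, with $\zeta_0$ taken from $o_i$, and pushes a bit $\zeta_*$ by $\zeta\mapsto\zeta_*+\zeta/\Omega$. An ordinary step adds $\xi^{(1)}$ to the timer. A restart sets the timer and work stacks to zero and the program stack to $\xi^{(1)}$. These maps are rational and affine, and they do not depend on $\cM_\pm$.

Let $\theta$ be the code of \eqref{program}. It is rational and $0<\theta\le2\Omega^{-T}$. Take any $T$ so large that $(T+T_0)\theta\le1/(12d)$.

\textbf{Third step: the two implications.}
Code an infinite run of $\cU$ that starts at the beginning of a round, with parameter $\theta$ and timer zero. Every coordinate stays within $1/(12d)$ of the corresponding coordinate of $o_{i_t}$. This proves item~1.

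Conversely, consider an orbit of radius $1/3$ with parameter $\theta$. Its timer stays in $[-1/3,1/3]$ and grows by $\theta>0$ at ordinary steps, so a restart occurs. Decode any real $\zeta$ into bits by taking $\zeta_0=1$ if $\zeta>1/2$ and $\zeta_0=0$ otherwise, and continuing with $\Omega(\zeta-\zeta_0)$. This recovers exactly coded stacks. Along the orbit the decoded top bits are those of $o_{i_t}$, so decoding commutes with popping. It also commutes with pushing, because $|\zeta|/\Omega\le4/(3\Omega)<1/2$. After the first restart the orbit therefore decodes to an infinite run of $\cU$ from the beginning of a round. This proves item~2.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:defect}]
\textbf{First step: the clock.}
Partition the sites into $K/3$ triples $\{k,k+L,k+2L\}$. For the clock values $t_1,t_2,t_3\in[-1,1]$ of one triple,
\[
\Delta:=2-\sum_it_i^2+\Big(\sum_it_i\Big)^2=\prod_i(1+t_i)+\prod_i(1-t_i)\ge0
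\]
This is the triangle inequality of the cut polytope \citep{deza}. The sum over each triple is one of the residuals \eqref{r1}. Hence \eqref{defect} gives
\begin{equation}
\delta_\theta(X)\ge\mu\sum_k(1-|w_k|^2)+\sum_{\text{triples}}\Delta+|\Psi_\theta X|^2 \label{split}
\end{equation}
which proves item~1.

Suppose from now on that $\delta_\theta(X)\le\eta^2$ with $0\le\eta\le\eta_0$. The small constant $\eta_0>0$ and all constants in $O(\cdot)$ are independent of $X$ and $\theta$. All variables are bounded. By \eqref{split}, every residual is $O(\eta)$ and $|w_k|^2=1-O(\eta^2)$.

The only triples with $\Delta=0$ and zero sum are the permutations of $(1,0,-1)$. By compactness, each triple can be ordered so that it lies within $1/2$ of $(1,0,-1)$. Then $(1+t_1)(1+t_2)$ and $(1-t_2)(1-t_3)$ are at least $3/4$. From $\Delta\le\eta^2$ we get $1+t_3=O(\eta^2)$ and $1-t_1=O(\eta^2)$, and then $t_2=O(\eta)$. Thus each triple has
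\begin{itemize}
\item one \emph{open} site, where $c_k=O(\eta)$ and $|v_k|^2=1-O(\eta^2)$
\item two \emph{closed} sites, where $|c_k|=1-O(\eta^2)$ and $v_k=O(\eta)$
\end{itemize}
The difference $c_{k+3L}-c_k$ is a difference of two residuals \eqref{r1}. The open sites therefore form exactly $L$ residue classes modulo $3L$.

\textbf{Second step: the blocks.}
Let $-6L\le k\le5L$. If a site $k+j$ with $0\le j<L$ is closed, then \eqref{r2} gives $\Gamma_jy_k=O(\eta)$, so $y_k=O(\eta)$. For every site $k\ge-5L$, \eqref{r2} also gives
\begin{equation}
|v_k|^2=\sum_{j=0}^{L-1}\pi_j(y_{k-j})+O(\eta) \label{fill}
\end{equation}
Apply \eqref{fill} at an open site in $[0,3L)$. Some $y_{k-j}$ is bounded away from zero, so some $L$ consecutive sites are all open. The open residues are therefore $k_0,\dots,k_0+L-1$ for a unique $k_0$ modulo $3L$, and
\begin{equation}
y_k=O(\eta)\qquad k\not\equiv k_0,\quad -6L\le k\le5L \label{off}
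\end{equation}
Now let $k\equiv k_0$ and $|k|\le4L$. Applying \eqref{fill} at the site $k+j$ and using \eqref{off} gives $\pi_j(y_k)=1+O(\eta)$ for $0\le j<L$. Hence $g_j(y_k)=O(\eta)$ for all $j$. By \eqref{forms1} this makes $\pi_0=(a^2+(a^+)^2)/2+O(\eta)$, and \eqref{r4} gives $a^+=a+O(\eta)$. In summary,
\begin{equation}
g_j(y_k)=O(\eta)\qquad a(y_k)^2=1+O(\eta)\qquad k\equiv k_0,\quad|k|\le4L \label{on}
\end{equation}

\textbf{Third step: prediction.}
Let $X$ and $\bar X$ agree at negative sites, and let $\eta^2$ be the larger of their defects. Since $|w_0-\bar w_0|\le2$, we may assume $\eta\le\eta_0$. Say that a quantity \emph{agrees} if its values in the two windows differ by $O(\eta)$.

The clock $c_0$ agrees by \eqref{r1}, and $v_0^j$ agrees for $j\ge1$ by \eqref{r2}. Since $v_0^0=\Gamma_0y_0+O(\eta)$, it remains to show that $y_0$ agrees. The negative sites determine $k_0$. If $k_0\not\equiv0$, then \eqref{off} finishes the argument.

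Let $k_0\equiv0$. By \eqref{r3}, $z(y_0)$ agrees. Negating both windows if necessary, assume $a(y_0)=1+O(\eta)$. We check the parts of $z^+(y_0)$ in turn, using \eqref{on}.
\begin{itemize}
\item The variables $a^+$ and $r^+$ agree by \eqref{r4}, and $\xi^+$ agrees by \eqref{forms2}.
\item By \eqref{forms1}, in each window $b^+$ is within $O(\eta)$ of the $i$th unit vector for some $i$, and $|\xi^+-o_i|\le1/3+O(\eta)$. Distinct points $o_i$ are at distance at least one. The index $i$ is therefore the same in both windows, and $b^+$ agrees.
\item The form $\omega(z^+)-(a^+)^2$ now shows that $(s^+)^2$ agrees. By \eqref{r3} and \eqref{r4}, $s^+(y_0)=r^+(y_{3L})+O(\eta)$ and $a^+(y_{3L})=1+O(\eta)$. The same form at $y_{3L}$ gives $r^+(y_{3L})\ge1/2-O(\eta)$. Thus $s^+(y_0)\ge1/4$ in both windows, and $s^+$ agrees.
\end{itemize}
This proves item~2.

\textbf{Fourth step: zero defect.}
Take $\eta=0$ in \eqref{off} and \eqref{on}. For $k\equiv k_0$ with $|k|\le4L$, the vector $y_k$ has $a=a^+=\pm1$, and for some $i$,
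\begin{equation}
|\xi/a-o_i|\le1/3\qquad \xi^+/a=f_i(\xi/a)\qquad \xi^{(1)}/a=\theta \label{exact}
\end{equation}
Exactly one term of $\chi(X)$ is nonzero, and it equals $\xi^{(2)}/a$. Shifting the window replaces the term $k=0$ of $\chi$ by the term $k=3L$. These two terms either both vanish or are equal by \eqref{r3} and \eqref{exact}. Hence $\chi(SX+Ew)=\chi(X)\ne0$. The continuous function $\delta_\theta(X)$ is therefore positive on the compact set of triples $(\theta,X,w)$ with $\chi(X)\chi(SX+Ew)\le0$. A positive lower bound $\delta_*$ on this set gives item~3.

In a perfect sequence, overlapping windows have the same open sites, so the blocks begin every $3L$ steps. By \eqref{r3} and \eqref{exact}, the vectors $\xi/a$ of successive blocks form an orbit of radius $1/3$ with parameter $\theta$ and the same label.

Conversely, let $(i_t,\xi_t)$ be an orbit of radius $1/12$ with parameter $\theta$. Put $s_{-1}=1$ and
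\[
s_t=\big(1-4(s_{t-1}-1)^2-9|\xi_t-o_{i_t}|^2\big)^{1/2}
\]
If $s_{t-1}\in[7/8,1]$, the radicand lies in $[7/8,1]$, so $s_t\in[7/8,1]$ as well. Let $z_t=(1,b_t,\xi_t,s_{t-1},s_t)$, where $b_t$ is the $i_t$th unit vector. Set $y_{3Lt}=(z_t,z_{t+1})$ for $t\ge0$, and $y_k=0$ for all other $k$. For $k\ge0$ put $v_k^j=\Gamma_jy_{k-j}$, and let $c_k$ be $0$, $1$, and $-1$ on the successive thirds of each period $3L$. Then $|w_k|=1$, all residuals vanish, and $\sum c_k^2=2K/3$ in every window. After reindexing, this is a perfect sequence with the label of the orbit. This proves item~4.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
Write $\Psi=\Psi_\theta$ and fix a steady-state solution $(\rho,h)$. We always start the plant at a window $x_0=X_0$, whose entries are regarded as $w_{-K},\dots,w_{-1}$.

\textbf{First step: completing the square.}
Put $\tx_k:=x_k-X_k$ and $\tu_k:=u_k+\varepsilon X_{k+1}$. By \eqref{plant},
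\[
\tx_{k+1}=A\tx_k+\tu_k\qquad \tx_0=0
\]
The definition of $P$ gives $E'PA=0$ and $D-\varepsilon P=P-S'PA$. Therefore
\[
X_k'(D-\varepsilon P)\tx_k-X_{k+1}'P\tu_k=X_k'P\tx_k-X_{k+1}'P\tx_{k+1}
\]
We also have $u_k'Ru_k=\varepsilon X_{k+1}'PX_{k+1}-2X_{k+1}'P\tu_k+\tu_k'R\tu_k$. Define $\sigma_k:=2X_k'P\tx_k-\varepsilon X_k'PX_k$. Expanding $x_k'Q_\theta x_k$ now gives
\begin{equation}
\begin{split}
2\ell_k={}&X_k'DX_k-4|\Psi(X_k+\tx_k)|^2+\tx_k'(D-\varepsilon P)\tx_k\\
&+\tu_k'R\tu_k+\sigma_k-\sigma_{k+1}
\end{split}
\label{square}
\end{equation}

\textbf{Second step: the lower bound.}
Apply a perfect sequence against the law $\kappa$. Proposition~\ref{prop:defect} gives $\Psi X_k=0$, and then $X_k'DX_k=2\gamma$. Thus \eqref{square} becomes
\[
2\ell_k=2\gamma+\tx_k'Q_\theta\tx_k+\tu_k'R\tu_k+\sigma_k-\sigma_{k+1}\ge2\gamma+\sigma_k-\sigma_{k+1}
\]
By item~2 of Proposition~\ref{prop:exist}, $\sigma_k$ is bounded and the average cost is at most $\rho$. Hence $\rho\ge\gamma$.

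\textbf{Third step: a predicting controller.}
At time $k$, consider all windows whose negative sites hold $w_{k-6L},\dots,w_{k-1}$. Choose one of least defect, and let $\hat w_k$ be its entry at site $0$. This uses only past disturbances. Write $e_k:=w_k-\hat w_k$ and $\delta_k:=\delta_\theta(X_k)$. The true window $X_{k+6L}$ is among the candidates, so item~2 of Proposition~\ref{prop:defect} gives
\begin{equation}
|e_k|^2\le C_0\,\delta_{k+6L} \label{pred}
\end{equation}
Apply $u_k=-\varepsilon(SX_k+E\hat w_k)$. Then $\tu_k=\varepsilon Ee_k$, and $\tu_k'R\tu_k\le\varepsilon K(\mu+1)|e_k|^2$. The nonzero blocks of $\tx_k$ are among the vectors $\varepsilon(1+\varepsilon)^{j-1}e_{k-j}$ with $1\le j\le\min\{k,K\}$. Since $(1+\varepsilon)^K\le2$,
\[
\sum_{k<N}|\tx_k|^2\le4K\varepsilon^2\sum_{k<N}|e_k|^2\le\varepsilon\sum_{k<N}|e_k|^2
\]
In \eqref{square} use $4|\Psi(X_k+\tx_k)|^2\ge2|\Psi X_k|^2-4|\Psi\tx_k|^2$ and $D+4\Psi'\Psi\preceq2(\mu+1)I$. Summing, and then using \eqref{pred} and \eqref{eps}, we obtain
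\begin{align*}
2\sum_{k<N}\ell_k&\le2N\gamma+\sigma_0-\sigma_N-\sum_{k<N}\delta_k+\varepsilon(K+2)(\mu+1)\sum_{k<N}|e_k|^2\\
&\le2N\gamma+\sigma_0-\sigma_N-\frac12\sum_{k<N}\delta_k+\frac12\sum_{k=N}^{N+6L-1}\delta_k
\end{align*}

\textbf{Fourth step: the upper bound.}
Against this controller let $w_k$ maximize $h(x_{k+1})$. Sum \eqref{greedy} and note that $2h(x_0)-\sigma_0=\hat h(X_0)$. The result is
\begin{equation}
2N(\rho-\gamma)+\hat h(X_0)+\frac12\sum_{k<N}\delta_k\le2h(x_N)-\sigma_N+\frac12\sum_{k=N}^{N+6L-1}\delta_k \label{key}
\end{equation}
The right side is bounded in $N$, because $X_N$ and $\tx_N$ are bounded. Hence $\rho\le\gamma$.

If $\rho=\gamma$, then \eqref{key} gives $\sum_k\delta_k<\infty$. Thus $\delta_k\to0$, and \eqref{pred} gives $e_k\to0$ and $\tx_k\to0$. By compactness there are times $N_j\to\infty$ such that $X_{N_j+k}$ converges to some $X_k^*$ for every $k\ge0$. These limits are the windows of a perfect sequence. This completes item~1.

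\textbf{Fifth step: the gap.}
Under the hypothesis of item~2 we have $\rho=\gamma$, and $Z_\varsigma$ is nonempty. If $Z_{-\varsigma}$ is empty, there is nothing to prove. Otherwise carry out the fourth step from any $X_0\in Z_{-\varsigma}$. The limiting perfect sequence has label $\varsigma$, so $X_0^*\in Z_\varsigma$ and $\chi(X_k)$ changes sign. By item~3 of Proposition~\ref{prop:defect}, some $\delta_k$ is at least $\delta_*$. Letting $N=N_j\to\infty$ in \eqref{key} gives
\[
\hat h(X_0)+\delta_*/2\le\hat h(X_0^*)\le\hat h_\varsigma
\]
Maximizing over $X_0$ proves item~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We use the plants \eqref{plant}. Let $\theta$ be computed from $(\cM_+,\cM_-)$ as in Proposition~\ref{prop:machine}. By item~4 of Proposition~\ref{prop:defect}, a perfect sequence with label $\varsigma$ exists if and only if $\cM_\varsigma$ is immortal.

\textbf{Items 1 and 3.}
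Take $\cM_+=\cM_-=\cM$. By Proposition~\ref{prop:game}, $\rho(\theta)<\gamma$ if and only if $\cM$ is mortal. Theorem~\ref{th:hooper} gives item~1. Next fix one mortal and one immortal machine. Each yields arbitrarily small positive parameters. Thus both $\{\theta:\rho(\theta)=\gamma\}$ and its complement accumulate at $0$ from the right, which proves item~3.

\textbf{Item 2.}
We first recover $h$ from $\kappa$. The function $\psi(y):=\max_{|w|\le1}h(y+Gw)$ is finite and convex. Since $B=I$, equation \eqref{ergodic} reads
\[
\rho+h(x)=\tfrac12x'Q_\theta x+\min_u\big[\tfrac12u'Ru+\psi(Ax+u)\big]
\]
The minimum is the Moreau envelope of $\psi$, in the norm defined by $R$, evaluated at $Ax$. This envelope is continuously differentiable with gradient $-R\kappa(x)$, and the minimizer $\kappa(x)$ is a nonexpansive function of $Ax$ in the same norm \citep{moreau}. Hence $\kappa$ has a Lipschitz constant computable from $A$ and $R$, and
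\begin{equation}
h(x)-h(0)=\tfrac12x'Q_\theta x-\int_0^1(RAx)'\kappa(tx)\,dt \label{integral}
\end{equation}

Choose a rational $\tau>0$ with $(2n|RA|+1)\tau<\delta_*/4$, and suppose that an algorithm as in item~2 exists. Given a rational $\theta\in[0,1]$, let $h$ be a solution that generates $\kappa_\theta$. The value $\hat u(\theta,0)$ bounds $|\kappa_\theta(0)|$. We can therefore compute a Lipschitz constant of $\hat h$ on the ball $|x|\le n$, whose interior contains all windows.

By Theorem~\ref{th:tarski}, we can decide which cubes of a rational grid meet $Z_\pm$. This decides whether $Z_\pm$ is empty. If it is not, we obtain a finite rational set arbitrarily close to it in Hausdorff distance. On that set, evaluate \eqref{integral} by Riemann sums with $\hat u$ in place of $\kappa_\theta$. For sufficiently fine grids and sums, we obtain $\hat h_\pm-2h(0)$ with error at most $(2n|RA|+1)\tau<\delta_*/4$. Output the sign with the larger estimate, using $-\infty$ for an empty set and choosing $+$ in a tie.

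This procedure halts for every rational $\theta\in[0,1]$. If exactly one of $\cM_\pm$ is immortal, it outputs the sign of that machine, by item~2 of Proposition~\ref{prop:game}.

Let $I_\pm$ be the sets of Theorem~\ref{th:insep}. Given an integer $j$, Theorem~\ref{th:hooper} lets us compute machines $\cM_\pm$ such that $\cM_\varsigma$ is mortal if and only if $j\in I_\varsigma$. Run the procedure on the corresponding $\theta$. It always halts, outputs $-$ for $j\in I_+$, and outputs $+$ for $j\in I_-$. This contradicts Theorem~\ref{th:insep}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fir}]
For rational $\theta\in[0,1]$, Lemma~\ref{lem:factor} gives a rational $4n\times n$ matrix $\Phi=[\Phi_K\ \cdots\ \Phi_1]$ with $\Phi'\Phi=D-2\Psi_\theta'\Psi_\theta\succ0$. The output of this filter is $\Phi X_k$, and
\[
|\Phi X_k|^2=2\gamma-\delta_\theta(X_k)
\]
The supremum in the corollary is therefore at most $2\gamma$, and a perfect sequence attains $2\gamma$. Conversely, suppose that the supremum is $2\gamma$. Then for every $j$ some sequence has $j$ consecutive windows with total defect at most $1/j$. A subsequential limit of these segments is perfect. With $\cM_+=\cM_-=\cM$, the strict inequality thus holds if and only if $\cM$ is mortal, and Theorem~\ref{th:hooper} applies.
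\end{proof}

\end{document}
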